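# Exact spectrum and cutoff for self-repellent random walks and their local time on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberle and Lörler studied the self-repellent random walk jointly with its local time on the discrete circle, where it is the Event Chain Monte Carlo algorithm for the harmonic chain. We ask whether the spectrum of this non-reversible process detects the shape of the graph, and show that for trees it does not. On every tree with $n$ vertices, the spectrum consists of the numbers $\frac2n(\alpha_1+\dots+\alpha_{n-1})$, where the $\alpha_i$ are eigenvalues of the one-dimensional zig-zag process. The spectral gap is therefore exactly $2\kappa/n$, where $\kappa$ is the zig-zag gap. This includes the open harmonic chain, whose relaxation time is at least of order $n^{3/2}$. The shape of the tree enters through the mixing time from the flat profile, which we identify as $n$ times the free energy of the Gaussian free field at inverse temperature $4\kappa$. This gives a necessary and sufficient condition for cutoff, a Brownian limit profile on paths, and a freezing transition on regular trees.

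## 1 Introduction

In this paper, we ask how much of the shape of a tree can be read off from the spectrum of the self-repellent random walk and its local time. The bounds of Eberle and Lörler [7] for the circle are derived from the spectral gap of the graph Laplacian, which suggests that the geometry should matter. It turns out that all trees of the same size are isospectral, although their mixing times are very different. Both facts follow from an exact product formula for the transition density.

### 1.1 Self-repellent random walks on trees

Let $G=(V,E)$ be a tree with $n\ge2$ vertices and diameter $D$, and let $\mathcal S=\{\ell\in\mathbb R^V:\sum_v\ell_v=0\}$. For a walk $X(t)$ on $V$ and an initial profile $\ell\in\mathcal S$, put
$$L_v(t)=\int_0^t1_{\{v\}}(X(s))\,ds,\qquad \mathcal L_v(t)=\ell_v+L_v(t)-\frac tn .$$
The self-repellent random walk jumps from $u$ to a neighbour $v$ at rate $(\mathcal L_u-\mathcal L_v)_+$. Then $\xi(t)=(\mathcal L(t),X(t))$ is a Markov process on $\mathcal S\times V$ with generator
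$$\hat{\mathfrak L}f(\ell,x)=\partial_{\ell_x}f(\ell,x)+\sum_{y\sim x}(\ell_x-\ell_y)_+\big(f(\ell,y)-f(\ell,x)\big),$$
where $\partial_{\ell_x}$ is the derivative in direction $e_x-n^{-1}\mathbf 1$. If $G$ is a path, this is the process of [7] with one bond of the circle removed.

Let $\mu\propto e^{-U}$ with $U(\ell)=\frac12\sum_{uv\in E}(\ell_u-\ell_v)^2$ be the Gaussian free field on $\mathcal S$. Its increments along the edges are independent and have the standard normal density $\varphi$. We set $\hat\mu=\mu\otimes\operatorname{Unif}(V)$ and $(\ell,x)^*=(-\ell,x)$.

**Lemma 1.** *If $\xi(0)\sim\hat\mu$, then the right-continuous version of the reversed path $(\xi(t-s)^*)_{s\le t}$ has the same law as $(\xi(s))_{s\le t}$. In particular, $\hat\mu$ is invariant.*

*Proof.* Consider a path which visits $x_0,\dots,x_m$ with holding times $t_0,\dots,t_m$, and let $\tau_j=t_0+\dots+t_{j-1}$. Given the initial state, its probability density with respect to $\delta(t-\sum_jt_j)\,dt_0\cdots dt_m$ is
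$$\prod_{j=1}^m\big(\mathcal L_{x_{j-1}}(\tau_j)-\mathcal L_{x_j}(\tau_j)\big)_+\;\exp\Big(-\int_0^t\sum_{v\sim X(s)}\big(\mathcal L_{X(s)}(s)-\mathcal L_v(s)\big)_+ds\Big).\tag{1}$$
Reversal preserves the product and replaces the positive parts in the integral by negative parts. The difference of the two integrands is $\frac d{ds}U(\mathcal L(s))$. Hence (1) multiplied by $e^{-U(\mathcal L(0))}$ is invariant under reversal. So is the Lebesgue measure of the initial profile and the holding times. ∎

We write $(\hat P_t)$ for the transition semigroup on the complex space $L^2(\hat\mu)$, and again $\hat{\mathfrak L}$ for its generator. The norm of $\hat P_t$ on functions of mean zero is denoted by $\|\hat P_t\|_0$.

### 1.2 The self-repellent random walk as a product of zig-zag processes

For $n=2$, the process is the *zig-zag process* on $\mathbb R\times\{\pm1\}$. Its generator is
$$\mathfrak Zg(\eta,\theta)=\theta\,\partial_\eta g(\eta,\theta)+(\theta\eta)_+\big(g(\eta,-\theta)-g(\eta,\theta)\big),$$
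and its invariant measure is $\nu=\mathcal N(0,1)\otimes\operatorname{Unif}\{\pm1\}$. The velocity $\theta$ never flips while $\eta$ moves towards $0$. If $\eta$ moves away from $0$ and $|\eta|=a$, the time $Y_a$ until the next flip satisfies
$$\mathbb P[Y_a>r]=e^{-ar-r^2/2}.\tag{2}$$
For $z=(\eta,\theta)$ and $z'=(\eta',\theta')$ with $|\eta'-\eta|<s$, let $k_s(z,z')$ be the transition density with respect to $\nu$. It is computed in Section 3.1.

Orient each edge of $G$ as $e=(e_-,e_+)$ and define
$$z_e(\ell,x)=(\eta_e,\theta_e(x)),\qquad \eta_e=\ell_{e_+}-\ell_{e_-},$$
where $\theta_e(x)=\pm1$ if $x$ lies in the component of $G\setminus e$ that contains $e_\pm$. Then
$$\hat{\mathfrak L}(g\circ z_e)(\ell,x)=1_{\{x\in e\}}\,(\mathfrak Zg)(z_e(\ell,x)).\tag{3}$$
Thus $z_e$ is frozen while the walk is away from $e$. Erasing these periods leaves a zig-zag trajectory, which we call the *edge path* of $e$. This observation is due to Tóth and Vető [17], who used it on $\mathbb Z$ to describe the walk at inverse local times.

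We work at deterministic times. Since the initial and final states determine all local times, they also determine how long each edge path has run.

**Theorem 2 (Product formula).** *Let $t>0$ and $\xi=(\ell,x)$. For $\xi'=(\ell',y)$, put $L_v=t/n+\ell'_v-\ell_v$. On the set $\{\xi':\min_vL_v>0\}$, the law of $\xi(t)$ given $\xi(0)=\xi$ has the density*
$$p_t(\xi,\xi')=\prod_{e=uv\in E}k_{L_u+L_v}\big(z_e(\xi),z_e(\xi')\big)$$
*with respect to $\hat\mu$. The remaining mass lies on the $\hat\mu$-null set $\{\min_vL_v=0\}$.*

The proof uses the last-exit argument behind the BEST theorem for Eulerian tours. This argument has been applied to densities of local times of Markov jump processes and vertex-reinforced jump processes [12, 15]; see also [2].

*Proof.* The last assertion holds because local times are non-negative. Fix $y$, root the tree at $y$, and consider paths from $x$ to $y$ that visit every vertex. Each rate in (1) belongs to one edge, so (1) is the product of the corresponding weights of the edge paths. It remains to factorise the reference measure.

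For $u\sim v$, let $J_{uv}\subset(0,L_u]$ be the set of values of the local time at $u$ at which the path jumps from $u$ to $v$. If $u$ is the parent of $v$, then
$$L_v\in J_{vu},\qquad L_u\notin J_{uv},\qquad |J_{vu}|-|J_{uv}|=1_{\{uv\text{ separates }x\text{ from }y\}}.\tag{4}$$

Conversely, take $L\in(0,\infty)^V$ and finite sets satisfying (4), such that for each $u$ the sets $J_{uv}$, $v\sim u$, are disjoint. Start at $x$, run the clock of the current vertex $u$, and jump to $v$ when this clock reaches a point of $J_{uv}$. Counting the start as an arrival, every vertex other than $y$ has as many prescribed departures as arrivals. The procedure therefore ends at $y$, when its clock reaches $L_y$.

Suppose that all points at $u$ have been used, and let $v$ be a child of $u$. Since the path ends at $y$, it has made $|J_{vu}|$ jumps from $v$ to $u$ by (4). These include the jump at $L_v$, so all points at $v$ have been used. By induction, the data correspond to exactly one path.

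The holding times at $u$ are the successive differences of the points in $\{0,L_u\}\cup\bigcup_vJ_{uv}$. Hence their Lebesgue measure becomes $dL$ times the Lebesgue measure of the ordered interior points of each $J_{uv}$. Disjointness holds almost everywhere, and given $L$, each constraint in (4) concerns a single edge. Summing over the numbers of interior points and integrating them out gives
$$\mathbb P[L(t)\in dL,\ X(t)=y]=\prod_{e=uv}R_e(L_u,L_v)\;\delta\Big(t-\sum_vL_v\Big)\,dL\quad\text{on }(0,\infty)^V,$$
where the function $R_e$ depends only on $z_e(\xi)$ and $\theta_e(y)$.

Let $\eta'_e$ be the increments of $\ell'$. The map $L\mapsto(\sum_vL_v,(\eta_e')_e)$ has Jacobian $\pm n$. The density with respect to $\hat\mu$ is therefore $\prod_eR_e/\varphi(\eta'_e)$. Applying this to a tree with one edge identifies each factor with $k_{L_u+L_v}$. The choice of a version of $k$ is immaterial, since for $n\ge3$ the pair $(L_u+L_v,\eta'_e)$ has a density under $\mu$. ∎

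On the circle, the walk can leave an edge through one endpoint and return through the other. The argument then fails, and our results do not cover that case.

### 1.3 Spectrum and mixing times

Define
$$\psi(\alpha)=\mathbb E[e^{-2\alpha Y_0}]=\int_0^\infty re^{-r^2/2-2\alpha r}\,dr,\qquad\Sigma=\{\alpha\in\mathbb C:\psi(\alpha)^2=1\},$$
and let $\kappa=\min\{-\operatorname{Re}\alpha:\alpha\in\Sigma\setminus\{0\}\}$. Bierkens and Verduyn Lunel [1] showed that $\Sigma$ is the spectrum of $\mathfrak Z$. The properties of $\Sigma$ that we need, including $0<\kappa<\infty$, are proved in Lemma 9. Numerically, $\kappa\approx0.4257$ [1]. No proof below uses this value.

For $\alpha\in\Sigma$, let $\chi_\alpha(1)=1$ and $\chi_\alpha(-1)=\psi(\alpha)$. Put $c_\alpha=-\sqrt{2\pi}\,\psi(\alpha)/\psi'(\alpha)$ and
$$g_\alpha(\eta,\theta)=\begin{cases}\chi_\alpha(\theta)\,e^{-\alpha|\eta|}&\text{if }\theta\eta\le0,\\ \chi_\alpha(-\theta)\,e^{-\alpha|\eta|}\,\mathbb E[e^{-2\alpha Y_{|\eta|}}]&\text{if }\theta\eta>0.\end{cases}$$
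For $\boldsymbol\alpha=(\alpha_e)\in\Sigma^E$, set $c_{\boldsymbol\alpha}=\prod_ec_{\alpha_e}$ and
$$\lambda_{\boldsymbol\alpha}=\frac2n\sum_{e\in E}\alpha_e,\qquad f_{\boldsymbol\alpha}(\ell,x)=\prod_{e=uv}e^{-\alpha_e(\ell_u+\ell_v)}\,g_{\alpha_e}(z_e(\ell,x)).$$

**Theorem 3 (Spectrum).** *The spectrum of $\hat{\mathfrak L}$ is $\{\lambda_{\boldsymbol\alpha}:\boldsymbol\alpha\in\Sigma^E\}$. Each of its points $\lambda$ is an isolated eigenvalue without Jordan blocks, and the $f_{\boldsymbol\alpha}$ with $\lambda_{\boldsymbol\alpha}=\lambda$ form a basis of its eigenspace. For all $\beta>0$, $t\ge0$ and $f\in L^2(\hat\mu)$,*
$$\Big\|\hat P_tf-\sum_{\operatorname{Re}\lambda_{\boldsymbol\alpha}>-\beta}c_{\boldsymbol\alpha}e^{\lambda_{\boldsymbol\alpha}t}f_{\boldsymbol\alpha}\int f_{\boldsymbol\alpha}(\xi^*)f(\xi)\,\hat\mu(d\xi)\Big\|\le C_{G,\beta}\,e^{-\beta t}\|f\|.\tag{5}$$
*In particular, all trees with $n$ vertices have the same spectrum, including multiplicities, and*
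$$\operatorname{gap}(\hat{\mathfrak L})=\frac{2\kappa}n,\qquad e^{-2\kappa t/n}\le\|\hat P_t\|_0\le C_G\,e^{-2\kappa t/n}.$$

The proof is given in Section 3.2. The case $n=2$ is that of [1]. For many particles, the closest spectral results we know concern the lifted TASEP on a ring, where Bethe equations have been derived and solved numerically for particular families of eigenvalues [10, 11].

**Remark 4 (Spectral gap and relaxation time).** The proof in [7] that the process is a second-order lift of a discrete stochastic heat equation also applies to trees. On the path, that equation has a gap of order $n^{-3}$, so the lower bound of [7] gives a relaxation time $\Omega(n^{3/2})$. By Theorem 3, the gap of the lift is nevertheless of the order of the *cube* root of $n^{-3}$. See [8, Example 6] for a shift-register chain whose gap also greatly exceeds its inverse relaxation time.

The two statements are compatible because the asymptotic rate sets in late. Some endpoint $v$ of a diameter satisfies $\operatorname{Var}_\mu(\ell_v)\ge D/4$. For $f=e^{a\ell_v}$ with $a>0$, we have $\hat P_tf\ge e^{-at/n}f$ and $\hat\mu(f)\le e^{-a^2D/8}\|f\|$. The choice $a=16t/(nD)$ gives
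$$\|\hat P_t\|_0\ge e^{-16t^2/(n^2D)}-e^{-32t^2/(n^2D)}.$$
Thus decay at rate $2\kappa/n$ cannot be reached before times of order $nD$.

We next start from the flat profile, $\xi(0)=(0,x)$, so that $\mathcal L(t)$ is the centred local time. Let $d(t)$ be the total variation distance between the law of $\xi(t)$ and $\hat\mu$, and let $t_{\rm mix}(\varepsilon)=\inf\{t:d(t)\le\varepsilon\}$.

Since local times are non-negative, $d(nh)\ge\mu(M>h)$, where $M(\ell)=\max_v(-\ell_v)$. This resembles the relation between cover times and the maximum of the free field for reversible walks [5]. The quantity that determines $d$, however, is the free energy
$$F(\ell)=\frac1{4\kappa}\log\sum_{v\in V}e^{-4\kappa\ell_v}.$$
Using Jensen's inequality and $\sum_v\ell_v=0$, we see that
$$\max\Big(M,\frac{\log n}{4\kappa}\Big)\le F\le M+\frac{\log n}{4\kappa}.\tag{6}$$

**Theorem 5 (Distance to equilibrium).** *There is a universal constant $C$ such that for every tree, every starting vertex and all $h,w\ge0$,*
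$$\mu(F>h+w)-CD^{1/3}e^{-2\kappa w/3}\ \le\ d(nh)\ \le\ \mu(F>h-w)+CD^{1/3}e^{-2\kappa w/3}.$$

Thus $h\mapsto d(nh)$ follows the tail of $F$, up to a shift of order $1+\log D$. The theorem is proved in Section 3.3. A sequence of trees has *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)\to1$ for every $\varepsilon\in(0,1)$.

**Corollary 6.** *Uniformly over trees and starting vertices,*
$$t_{\rm mix}(\varepsilon)=n\,\big(\mathbb E_\mu[F]+O_\varepsilon(\sqrt D)\big).$$
*A sequence of trees with $n\to\infty$ has cutoff if and only if $(\mathbb E_\mu[M]+\log n)/\sqrt D\to\infty$.*

*Proof.* Since $\ell_v=\frac1n\sum_u(\ell_v-\ell_u)$, we have $\operatorname{Var}_\mu(\ell_v)\le D$. Hence $F$ is a $\sqrt D$-Lipschitz function of the increments. The first claim follows from Gaussian concentration and Theorem 5, with $w$ a large multiple of $\sqrt D$. Together with (6), it shows that the condition is sufficient.

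If the condition fails, then along a subsequence $D\to\infty$ and $t_{\rm mix}(1/2)\le An\sqrt D$ for some constant $A$. For $v$ as in Remark 4, we have $F\ge-\ell_v$, so $\mu(F>3A\sqrt D)\ge\varepsilon$ for some fixed $\varepsilon>0$. Theorem 5 gives $d(2An\sqrt D)\ge\varepsilon-o(1)$, which excludes cutoff. ∎

For related discrete-time walks, recent work has determined recurrence and transience on infinite trees [16], and has bounded occupation discrepancies on finite graphs and computed the cover time of a star [6]. We are not aware of an earlier cutoff result for the local time profile.

## 2 Application to Event Chain Monte Carlo

### 2.1 Open chains and trees of oscillators

The spectral identity does not depend on the Gaussian structure. For each edge, let $W_e$ be an even polynomial with $W_e(0)=0$ and $\inf W_e''>0$. An example is the Fermi–Pasta–Ulam potential $\eta^2/2+\eta^4$. Event Chain Monte Carlo (ECMC) without refreshment, as in [7, Section 2], samples the measure proportional to $\exp(-\sum_eW_e(\eta_e))$ by using the jump rates $(W_e'(\ell_x-\ell_y))_+$ across $e=xy$. Define $\Sigma_e$ and $\kappa_e$ as above from
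$$\psi_e(\alpha)=\int_0^\infty W_e'(r)e^{-W_e(r)-2\alpha r}\,dr.$$

**Theorem 7.** *On any tree, the ECMC generator has spectrum $\{\frac2n\sum_e\alpha_e:\alpha_e\in\Sigma_e\}$, and*
$$-\lim_{t\to\infty}\frac1t\log\|\hat P_t\|_0=\frac2n\min_{e\in E}\kappa_e.$$

The proof is given at the end of Section 3.2.

For the open harmonic chain, ECMC performs $\frac{n-1}n\sqrt{2/\pi}$ events per unit time in equilibrium. Asymptotically as $t\to\infty$, each reduction of the error by a factor $e$ therefore costs $1/(\kappa\sqrt{2\pi})\approx0.94$ events per bond, for every $n$.

For comparison, the generator of randomised Hamiltonian Monte Carlo preserves the linear functions of the position and velocity of the slowest mode. Its determinant on this two-dimensional space is $4\sin^2(\pi/2n)$, so its gap is at most $\pi/n$ for every refreshment rate. At a cost of $\Omega(n)$ per unit time, the same reduction takes $\Omega(n)$ operations per bond.

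### 2.2 Mixing on stars, paths and regular trees

**Corollary 8.** *Start from the flat profile at any vertex, and fix $\varepsilon\in(0,1)$.*

*(i) On the star, $t_{\rm mix}(\varepsilon)=\frac1{4\kappa}n\log n+O_\varepsilon(n)$.*

*(ii) On the path, for every $s>0$ and with $B$ a standard Brownian motion,*
$$\lim_{n\to\infty}d(sn^{3/2})=\mathbb P\Big[\max_{[0,1]}B-\int_0^1B_r\,dr>s\Big].$$

*(iii) On complete $b$-ary trees with fixed $b\ge2$, $t_{\rm mix}(\varepsilon)\sim\gamma_b\,n\log_bn$, where*
$$\gamma_b=\begin{cases}\sqrt{2\log b}&\text{if }\log b\le8\kappa^2,\\[2pt] 2\kappa+\dfrac{\log b}{4\kappa}&\text{if }\log b>8\kappa^2.\end{cases}$$

*Proof.* In each case we determine $F$ and apply Theorem 5.

(i) Here $D=2$, and $F-\frac{\log n}{4\kappa}\to2\kappa$ in probability by the law of large numbers.

(ii) By (6), symmetry and Donsker's theorem, $F/\sqrt n$ converges in law to $\max B-\int B$, which has a density [14]. Take $w=n^{1/4}$.

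(iii) Let $(S_v)$ be the $b$-ary branching random walk with standard normal steps. The free energy of the directed polymer on a tree [3, 4] is given by
$$\lim_{j\to\infty}\frac1{4\kappa j}\log\sum_{|v|=j}e^{-4\kappa S_v}=\gamma_b\quad\text{almost surely}.$$
As $\gamma_b>0$, the limit is the same for the sum over $|v|\le j$. Centring the field changes $F$ by a variable of variance at most $D$. Hence $F/\log_bn\to\gamma_b$ in probability, and we take $w=\sqrt D$. ∎

On the $b$-ary tree, $M/\log_bn\to\sqrt{2\log b}$. Numerically, $e^{8\kappa^2}\approx4.26$. With this value, the lower bound imposed by non-negativity of local times is asymptotically attained for $b=2,3,4$, and is not attained for $b\ge5$.

## 3 Long-time behaviour

### 3.1 The zig-zag transition density

**Lemma 9.** *Every half-plane $\{\operatorname{Re}\alpha\ge-\beta\}$ contains finitely many points of $\Sigma$, and these are simple zeros of $1-\psi^2$. The set $\Sigma\setminus\{0\}$ is non-empty and contained in $\{\operatorname{Re}\alpha<0\}$. For $\alpha\in\Sigma$, the function $g_\alpha$ is $C^1$, grows at most exponentially, and satisfies $\mathfrak Zg_\alpha=\alpha g_\alpha$.*

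*Proof.* Two integrations by parts give
$$|\psi(\alpha)|\le C_\beta|\alpha|^{-2}\qquad\text{for }\operatorname{Re}\alpha\ge-\beta,\tag{7}$$
which proves finiteness. Since $Y_0$ has a density, $|\psi(\alpha)|<1$ whenever $\operatorname{Re}\alpha\ge0$ and $\alpha\ne0$.

The entire function $1+\psi$ has finite order. If it had no zero, it would be the exponential of a polynomial. This is impossible, because it is non-constant and tends to $1$ along the positive real axis.

A further integration by parts gives $\alpha\psi'=(1+4\alpha^2)\psi-1$. For $\alpha\in\Sigma\setminus\{0\}$, the right-hand side equals $4\alpha^2$ or $-2-4\alpha^2$. Neither vanishes, as $\operatorname{Re}\alpha<0$. Moreover, $\psi'(0)=-\sqrt{2\pi}$, so that $c_0=1$.

For $\theta\eta<0$, the eigenvalue equation is immediate. For $a=\theta\eta>0$, it follows by differentiating
$$g_\alpha(\eta,\theta)=\chi_\alpha(-\theta)\,e^{\alpha a+a^2/2}\int_a^\infty re^{-r^2/2-2\alpha r}\,dr.$$
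The two expressions agree at $\eta=0$ because $\chi_\alpha(-\theta)\psi(\alpha)=\chi_\alpha(\theta)$. The equation then shows that $g_\alpha$ is $C^1$. The growth bound follows from (2). ∎

The times at which the zig-zag position vanishes form a renewal process with increments distributed as $2Y_0$, and the velocities at these zeros alternate. Let $q_a(r)=(a+r)e^{-ar-r^2/2}$ be the density of $Y_a$, and let $q$ be that of $2Y_0$. Define
$$m_{+1}=2\sqrt{2\pi}\sum_{j\ge1}q^{*2j},\qquad m_{-1}=2\sqrt{2\pi}\sum_{j\ge1}q^{*(2j-1)}.$$
These functions are continuous on $\mathbb R$ and vanish on $(-\infty,0]$. We write $(\eta,\theta)^*=(-\eta,\theta)$.

**Lemma 10.** *For every $\beta>0$ and $\sigma=\pm1$, uniformly in $s\in\mathbb R$,*
$$m_\sigma(s)=\sum_{\alpha\in\Sigma,\ \operatorname{Re}\alpha>-\beta}c_\alpha\chi_\alpha(\sigma)e^{\alpha s}+O(e^{-\beta s}).\tag{8}$$
*Uniformly for $z,z'$ in a compact set and $s>|\eta'-\eta|$,*
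$$k_s(z,z')=\sum_{\alpha\in\Sigma,\ \operatorname{Re}\alpha>-\beta}c_\alpha e^{\alpha s}g_\alpha(z)g_\alpha(z'^*)+O(e^{-\beta s}).\tag{9}$$

*Proof.* The Laplace transforms of $m_{+1}$ and $m_{-1}$ are $2\sqrt{2\pi}\,\psi^2/(1-\psi^2)$ and $2\sqrt{2\pi}\,\psi/(1-\psi^2)$. Their residues at $\alpha\in\Sigma$ are $c_\alpha\chi_\alpha(\pm1)$. By (7), the inversion integral converges absolutely and can be shifted to a line slightly to the left of $\operatorname{Re}\alpha=-\beta$. This proves (8) for $s\ge0$. For $s<0$, every term is $O(e^{-\beta s})$.

Starting from $z$, the time of the first zero and the velocity at that time are
$$(T(z),\Theta(z))=\begin{cases}(|\eta|,\ \theta)&\text{if }\theta\eta\le0,\\(|\eta|+2Y_{|\eta|},\ -\theta)&\text{if }\theta\eta>0.\end{cases}$$
Hence $g_\alpha(z)=\chi_\alpha(\Theta(z))\,\mathbb E[e^{-\alpha T(z)}]$.

An excursion from $0$ can pass through $z'$ only if its initial velocity is $\Theta(z'^*)$. It then does so with probability $e^{-\eta'^2/2}$, and conditionally on this, at a time distributed as $T(z'^*)$. Note that $e^{-\eta'^2/2}d\eta'=2\sqrt{2\pi}\,\nu(dz')$. Decomposing at the first and the last zero therefore gives
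$$k_s(z,z')=\mathbb E\big[m_{\Theta(z)\Theta(z'^*)}(s-T-T')\big]+k^0_s(z,z'),\tag{10}$$
where $T$ and $T'$ are independent copies of $T(z)$ and $T(z'^*)$. The term $k_s^0$ has two parts.

- Paths with exactly one zero contribute $2\sqrt{2\pi}\,1_{\{\Theta(z)=\Theta(z'^*)\}}$ times the density of $T+T'$ at $s$. This is read as $0$ if $T+T'$ is deterministic.
- Paths without a zero contribute $q_{|\eta|}\big((s+|\eta'|-|\eta|)/2\big)/\varphi(\eta')$ if $\eta\eta'>0$ and $\theta\eta>0>\theta'\eta'$, and nothing otherwise.

Both parts are $O(e^{-cs^2})$ for some $c>0$, locally uniformly in $z,z'$. All exponential moments of $T$ and $T'$ are locally bounded, and $\chi_\alpha$ is multiplicative. Inserting (8) into (10) thus gives (9). ∎

### 3.2 Identification of the spectrum

Theorem 2 and Lemma 10 describe $\hat P_t$ on compact sets. The next lemma rules out further spectrum caused by large profiles or unvisited vertices.

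**Lemma 11.** *There are compact operators $\mathcal K_t$ on $L^2(\hat\mu)$ such that*
$$\|\hat P_t-\mathcal K_t\|\le C\sqrt{n(1+t)}\,\exp\Big(-\frac{t^2}{64n^2D^2}\Big).$$

*Proof.* Put $r=t/(4nD)$. Call a path on $[0,t]$ *regular* if none of its edge paths moves away from $0$ for an uninterrupted time longer than $r$. By (3), each edge path is an initial segment, of length at most $t$, of a zig-zag trajectory. The expected number of outward runs of this trajectory up to time $t$ is at most $C(1+t)$. By (2), from every initial state the path is therefore irregular with probability at most
$$\delta=Cn(1+t)e^{-r^2/2}.$$

Let $\eta_e$ and $\eta'_e$ be the initial and final increments along $e=uv$, and let $s_e=L_u+L_v$. On a regular path,
$$|\eta'_e|\le\max(r,\ |\eta_e|+2r-s_e).$$
Indeed, the first bound applies if the edge path visits $0$. Otherwise, the edge path moves outwards for a time at most $r$ and inwards for the remaining time, which gives the second bound.

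Suppose that the reversed path is regular as well. Then the same inequality holds with $\eta_e$ and $\eta_e'$ exchanged. Hence for each edge, either $s_e\le2r$ or $\max(|\eta_e|,|\eta_e'|)\le r$. In both cases, $|L_u-L_v|=|\eta_e'-\eta_e|\le2r$. It follows that $\min_vL_v\ge t/n-2rD=t/(2n)$, so $s_e>2r$ for every edge. Thus $(\xi(0),\xi(t))$ lies in the set
$$\Gamma=\Big\{(\xi,\xi'):\ \min_vL_v\ge\frac t{2n}\ \text{ and }\ |\eta_e|,|\eta_e'|\le r\text{ for all }e\Big\}.$$

Let $\mathcal K_tf(\xi)=\mathbb E_\xi[f(\xi(t));\,(\xi,\xi(t))\in\Gamma]$. By Theorem 2 and (9), this operator has a bounded kernel with respect to $\hat\mu$, so it is compact. Outside $\Gamma$, the path or its reversal is irregular. By the Cauchy–Schwarz inequality and stationarity,
$$\mathbb E_{\hat\mu}\big[|g(\xi(0))f(\xi(t))|;\ \text{the path is irregular}\big]\le\sqrt\delta\,\|g\|\,\|f\|.$$
By Lemma 1, the same bound holds for the reversal. Hence $\|\hat P_t-\mathcal K_t\|\le2\sqrt\delta$. ∎

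*Proof of Theorem 3.* We first check the eigenfunctions. A jump across $e$ changes $z_e$ and no other edge variable. By (3) and Lemma 9, the factors $g_{\alpha_e}$ contribute $\sum_{e\ni x}\alpha_e\,f_{\boldsymbol\alpha}$ to $\hat{\mathfrak L}f_{\boldsymbol\alpha}(\ell,x)$. The exponential factors contribute $(\lambda_{\boldsymbol\alpha}-\sum_{e\ni x}\alpha_e)f_{\boldsymbol\alpha}$. Up to time $t$, the profile stays in a bounded set depending on the initial state, so Dynkin's formula gives $\hat P_tf_{\boldsymbol\alpha}=e^{\lambda_{\boldsymbol\alpha}t}f_{\boldsymbol\alpha}$. The growth bound in Lemma 9 shows that $f_{\boldsymbol\alpha}\in L^2(\hat\mu)$.

Fix $x$, and let $e(v)$ be the first edge on the way from $v$ to $x$. On the open set of profiles that increase strictly away from $x$,
$$f_{\boldsymbol\alpha}(\ell,x)=\pm\exp\Big(-2\sum_{v\ne x}\alpha_{e(v)}\ell_v\Big).$$
Since $(\ell_v)_{v\ne x}$ are coordinates on $\mathcal S$, the functions $f_{\boldsymbol\alpha}$ are linearly independent.

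To show that there is no other spectrum, we use the following result [9, Corollary IV.2.11 and Theorem V.3.1]. Suppose that the distance of a strongly continuous semigroup from the compact operators decays faster than every exponential. Then the spectrum of its generator in any right half-plane consists of finitely many eigenvalues of finite algebraic multiplicity. If none of them has real part $-\beta$, the semigroup equals
$$\sum_{\operatorname{Re}\lambda>-\beta}e^{\lambda t}Q_\lambda(t)+O(e^{-\beta t})\tag{11}$$
in operator norm. Here $Q_\lambda$ is a polynomial and $Q_\lambda(0)$ is the spectral projection. The polynomial is constant exactly when $\lambda$ has no Jordan block. By Lemma 11, this result applies to $\hat P_t$.

Now let $\xi,\xi'$ range over a compact set. For large $t$, all $L_v$ in Theorem 2 are positive, and
$$L_u+L_v=\frac{2t}n+(\ell'_u+\ell'_v)-(\ell_u+\ell_v).$$
Inserting (9), with $n\beta/2$ in place of $\beta$, and multiplying out yields
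$$p_t(\xi,\xi')=\sum_{\operatorname{Re}\lambda_{\boldsymbol\alpha}>-\beta}c_{\boldsymbol\alpha}e^{\lambda_{\boldsymbol\alpha}t}f_{\boldsymbol\alpha}(\xi)f_{\boldsymbol\alpha}(\xi'^*)+O(e^{-\beta t}).\tag{12}$$

For continuous, compactly supported $f$ and $g$, (11) and (12) give two expansions of $\int g\,\hat P_tf\,d\hat\mu$. The difference of the two finite sums is an exponential polynomial which is $O(e^{-\beta t})$, while its exponents have real part larger than $-\beta$. Its Laplace transform has no poles in that half-plane, so it vanishes. By density,
$$Q_\lambda(t)f=\sum_{\boldsymbol\alpha:\,\lambda_{\boldsymbol\alpha}=\lambda}c_{\boldsymbol\alpha}f_{\boldsymbol\alpha}\int f_{\boldsymbol\alpha}(\xi^*)f(\xi)\,\hat\mu(d\xi).$$
Thus every spectral value is some $\lambda_{\boldsymbol\alpha}$, there are no Jordan blocks, and the $f_{\boldsymbol\alpha}$ span the eigenspaces. Formula (5) is (11), with $\beta$ slightly increased if necessary.

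The largest real part of a non-zero $\lambda_{\boldsymbol\alpha}$ is $-2\kappa/n$. A corresponding eigenfunction gives the lower bound on $\|\hat P_t\|_0$, and (5) with $\beta=2\kappa/n$ gives the upper bound. ∎

*Proof of Theorem 7.* For each edge, replace $e^{-\eta^2/2}$ by $e^{-W_e(\eta)}$ and $\sqrt{2\pi}$ by $\int e^{-W_e}$. Lemma 1 uses only that the potentials are even, and Theorem 2 does not use the form of the rates. In place of (2), we have
$$\mathbb P[Y_a>r]=e^{W_e(a)-W_e(a+r)}\le e^{-cr^2}$$
for some $c>0$. The density of $Y_a$ and its derivatives also have Gaussian bounds, locally uniformly in $a$, and the density of $Y_0$ vanishes at $0$. These facts give (7) and all assertions of Lemma 9, except that the non-zero points of $\Sigma_e$ may be multiple zeros of $1-\psi_e^2$.

Consequently, (8), (9) and (12) hold with coefficients that are polynomials in time, for all $\beta$ outside a discrete set. Lemma 11 holds with other constants. The comparison with (11) again shows that every spectral value has the stated form, and the functions $f_{\boldsymbol\alpha}$ show the converse. The decay rate follows from (11). ∎

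### 3.3 Bounds in total variation

All constants in this section are universal. Fix $y\in V$ and orient the edges away from $y$. For $\theta=\pm1$, let
$$K^\theta(a,b)=k_{a+b}\big((0,\theta),(b-a,-1)\big)\quad\text{if }a,b>0,$$
and $K^\theta(a,b)=0$ otherwise. For $l\in\mathbb R^V$, define
$$H_y(l)=\prod_{e=(u,v)}K^{\theta_e(x)}(l_u,l_v),\qquad N(l)=\sum_{v\in V}e^{-4\kappa l_v}.$$
By Theorem 2 and the definition of $F$,
$$d(nh)=\frac1n\sum_y\int\big(1-H_y(h+\ell)\big)_+\,\mu(d\ell),\qquad N(h+\ell)=e^{4\kappa(F(\ell)-h)}.\tag{13}$$

We show that $H_y$ is typically close to $1$ where $N$ is small, and close to $0$ where $N$ is large. The method is that of Hellinger processes, which goes back to Kakutani's dichotomy; see [13, Chapters IV and V]. It requires a two-sided estimate for a single edge.

**Lemma 12.** *Let $K=K^\theta$, $\zeta\sim\mathcal N(0,1)$ and $\rho(a)=\mathbb E\sqrt{K(a,a+\zeta)}$. There are $c_1>0$ and $C_1\ge1$ such that for all $a>0$,*
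$$\mathbb E\,K(a,a+\zeta)\le1,\qquad c_1e^{-4\kappa a}\le1-\rho(a)\le C_1e^{-4\kappa a}.$$

*Proof.* Formula (10) gives
$$K^\theta(a,b)=\begin{cases}m_{-\theta}(2b)&\text{if }b<a,\\ \mathbb E[m_\theta(2a-2Y_{b-a})]+1_{\{\theta=1\}}\sqrt{2\pi}\,q_{b-a}(a)&\text{if }b>a.\end{cases}\tag{14}$$

Start the zig-zag process at $(0,\theta)$, and let $a$ and $b$ denote the times it has spent with velocity $-1$ and $+1$. Then $ds\,d\eta=2\,da\,db$, and $ds=da$ while the velocity is $-1$. Hence for almost every $a$, the function $K(a,b)\varphi(b-a)$ is the density on $(0,\infty)$ of the second occupation time at the moment when the first reaches $a$. The second time vanishes only if $\theta=-1$ and no flip has occurred. Therefore
$$1-e^{-a^2/2}\le\mathbb E\,K(a,a+\zeta)\le1.$$
By (14) and dominated convergence, this extends to all $a>0$. We combine it with the identity
$$2(1-\rho(a))=\mathbb E\big(1-\sqrt{K(a,a+\zeta)}\big)^2+1-\mathbb E\,K(a,a+\zeta).\tag{15}$$

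For the upper bound, we may assume $a\ge1$. By (8), $|m_{\pm1}(s)-1|\le Ce^{-\kappa s}$ on $\mathbb R$. For $b>a$, we have $\mathbb Ee^{2\kappa Y_{b-a}}\le\mathbb Ee^{2\kappa Y_0}$ and $q_{b-a}(a)\le(1+a)e^{-a^2/2}$. Thus (14) yields
$$|1-\sqrt{K(a,b)}|\le|1-K(a,b)|\le Ce^{-2\kappa\min(a,b)},$$
and the upper bound follows from (15).

For the lower bound, (8) gives $m_{-\theta}(2b)-1=e^{-2\kappa b}(P(b)+o(1))$ as $b\to\infty$, where
$$P(b)=\sum_{\alpha\in\Sigma,\ \operatorname{Re}\alpha=-\kappa}c_\alpha\chi_\alpha(-\theta)\,e^{2ib\operatorname{Im}\alpha}.$$
The frequencies are distinct and the coefficients are non-zero. Translating $P$ preserves the moduli of its coefficients. By equivalence of norms in finite dimensions, $\inf_a\int_{a-1}^a|P|^2>0$. Restricting the square in (15) to $\zeta\in(-1,0)$ proves the lower bound for all $a\ge a_0$, if $a_0$ is large enough. For $a\le a_0$, it follows because $K(a,a+\zeta)=0$ when $\zeta\le-a_0$. ∎

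Let $\mathbb E_r$ denote expectation for the field $l$ with $l_y=r$ and independent standard normal increments.

**Lemma 13.** *For all $r\in\mathbb R$ and $w\ge0$,*
$$\mathbb E_r\big[(1-H_y)_+;\ N\le e^{-4\kappa w}\big]\le Ce^{-\kappa w},\qquad\mathbb E_r\big[H_y\wedge1;\ N\ge e^{4\kappa w}\big]\le Ce^{-\kappa w}.$$

*Proof.* Enumerate the edges $(u_j,v_j)$ in order of their distance from $y$, and reveal their increments in this order. Let $K_j$ be the $j$-th factor of $H_y$. The variables $l_{u_j}$, $\rho_j=\rho(l_{u_j})$ and $N_j=e^{-4\kappa l_{u_j}}$ are known before step $j$.

For the first bound, put $\delta=e^{-2\kappa w}$. We may assume $C_1\delta\le\frac12$. Let
$$J=\{j:N_1+\dots+N_j\le\delta\},\qquad\tilde H=\prod_{j\in J}K_j.$$
The event $\{j\in J\}$ is known before step $j$ and implies $l_{u_j}>0$. Lemma 12 and successive conditioning give
$$\mathbb E_r\tilde H\le1,\qquad\mathbb E_r\Big[\sqrt{\tilde H}\prod_{j\in J}\rho_j^{-1}\Big]=1,\qquad\prod_{j\in J}\rho_j\ge1-C_1\delta.$$
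Hence $\mathbb E_r(1-\sqrt{\tilde H})^2\le2C_1\delta$. Since $(1-\tilde H)_+\le2|1-\sqrt{\tilde H}|$, we obtain $\mathbb E_r(1-\tilde H)_+\le\sqrt{8C_1\delta}$.

As $H_y=\tilde H$ unless $\sum_jN_j>\delta$, it remains to bound the probability of $\{N\le\delta^2,\ \sum_jN_j>\delta\}$. Put $N_j'=\min(1,N_j/\delta^2)$ and $I_j=1_{\{l_{v_j}\le l_{u_j}\}}$. Each $I_j$ is a fair coin independent of the earlier steps, and $(1+e^{-s})/2\le e^{-s/4}$ for $s\in[0,1]$. Therefore
$$\mathbb E_r\exp\Big(\sum_jN_j'\big(\tfrac14-I_j\big)\Big)\le1.$$
On $\{N\le\delta^2\}$, we have $N_j'=N_j/\delta^2$. Since the $v_j$ are distinct, we also have $\sum_jN_j'I_j\le N/\delta^2\le1$ there. By Markov's inequality, the probability in question is at most $e^{1-1/(4\delta)}\le4e\delta$. This proves the first bound.

For the second bound, we may assume $r>0$, since otherwise $H_y=0$. Let $c\in(0,1]$. For $b>0$, we have $\exp(ce^{-4\kappa b})\le1+2ce^{-4\kappa b}$. Lemma 12 and the Cauchy–Schwarz inequality give, for $a>0$,
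$$\mathbb E\Big[\sqrt{K(a,a+\zeta)}\,\exp\big(ce^{-4\kappa(a+\zeta)}\big)\Big]\le1-c_1e^{-4\kappa a}+2c\,e^{16\kappa^2}e^{-4\kappa a}.$$
Fix $c$ so small that the right-hand side is at most $1$. For $a\le0$, the left-hand side vanishes. Successive conditioning yields
$$\mathbb E_r\big[\sqrt{H_y}\,e^{cN}\big]\le\exp(ce^{-4\kappa r})\le e^c.$$
Since $H_y\wedge1\le\sqrt{H_y}$, the second expectation in the lemma is at most $\exp(c-ce^{4\kappa w})\le Ce^{-\kappa w}$. ∎

*Proof of Theorem 5.* Lemma 13 fixes the value of the field at $y$, whereas (13) fixes its average. We pass between the two by integrating over $h$.

Let $g:\mathbb R^V\to[0,1]$ be either of the two integrands in Lemma 13, and let $I$ be an interval of length $1$. Write $h'+\ell=r+(\ell-\ell_y)$ with $r=h'+\ell_y$. If $h'\in I$ and $|\ell_y|\le A$, then $r$ lies in a fixed interval of length $2A+1$. Since $\operatorname{Var}_\mu(\ell_y)\le D$, Chebyshev's inequality and Fubini's theorem give
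$$\int_I\int g(h'+\ell)\,\mu(d\ell)\,dh'\le\frac D{A^2}+(2A+1)\,Ce^{-\kappa w}.$$
For $A=(De^{\kappa w})^{1/3}$, the right-hand side is at most $\Delta=C'D^{1/3}e^{-2\kappa w/3}$.

The function $d$ is non-increasing. For $h\ge1$, (13) and the first bound of Lemma 13 therefore imply
$$d(nh)\le\int_{h-1}^hd(nh')\,dh'\le\mu(F>h-1-w)+\Delta.$$
For $h<1$, the resulting inequality is trivial because $F>0$. Similarly, the second bound of Lemma 13 implies
$$1-d(nh)\le\int_h^{h+1}\big(1-d(nh')\big)\,dh'\le\mu(F\le h+1+w)+\Delta.$$
Replacing $w+1$ by $w$ proves the theorem for $w\ge1$. For $w<1$, it holds trivially after increasing $C$. ∎
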